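# An Ordering Criterion for Cycles of Semismooth Newton Methods for Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** *This paper asks which sequences of active sets the semismooth Newton method, or primal-dual active set algorithm (PDASA), can generate on strictly convex quadratic problems with upper bounds. We show that, up to duplication of indices, there is a single obstruction. Transitions $\mathscr A_k\to\mathscr B_k$, $k=1,\dots,m$, occur in a common problem if and only if they can be ordered so that $\mathscr A_l\setminus\mathscr A_k\not\subseteq\mathscr B_k\triangle\mathscr B_l$ whenever $k$ precedes $l$. The Hessian can then be chosen with condition number at most $16m^4$. No duplication is needed in $L^2$, for $m\le3$, or if each of these inclusions fails in at least $2m\ln m$ indices. This margin is optimal up to a factor $O(\log m)$. Without a margin, it is $\exists\mathbb R$-complete to decide whether a cycle occurs in its own dimension. We also prove the corresponding criterion for P-matrices. As an application, no rule that updates each index from a finite memory of its own signs solves all such problems from all initial states.*

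**Keywords:** semismooth Newton method, primal-dual active set method, cycling behavior, unique sink orientations, realizability

## 1 Introduction

Quadratic problems with bound constraints are solved routinely in optimal control, contact mechanics and data analysis, often by active set methods. We consider

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)=\tfrac12(x,Ax)-(b,x)\quad\text{subject to}\quad x\le u,\tag{QP}$$

where $A$ is symmetric positive definite (SPD) and $b,u\in\mathbb R^n$. The solution and its multiplier are characterized by

$$Ax+\mu=b,\qquad \mu-\max(0,\mu+c\,(x-u))=0\tag{1.1}$$

with any $c>0$. This system is also uniquely solvable if $A$ is only a P-matrix, i.e., has positive principal minors [5].

The semismooth Newton method for (1.1) coincides with the PDASA [3, 11]. It converges globally for M-matrices and their small perturbations [11]; see [14] for recent results on iteration counts. In general it can cycle [2], and globally convergent variants rely on safeguards [6, 12].

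Rickmann, Herberg, Herzog [15] began a classification of the possible cycles. They gave a necessary condition for cycles of any length $m$. For $m=n=3$, it leaves four types, of which they found two, excluded one, and left one open. Their experiments also suggested the bound $m\le n$.

A closely related question has been studied for pivoting methods since Stickney, Watson [18]: which orientations of the $n$-cube come from complementarity problems? Known necessary conditions are the unique sink property [18, 19], the Holt–Klee property [9] and, for SPD matrices, property L of Gao, Gärtner, Lamperski [8]. Each of them is far from sufficient in a fixed dimension [7, 8]. We are not aware of an earlier sufficient combinatorial condition that applies to cycles in general.

The objective of this paper is a condition that is both necessary and sufficient. It covers cycles of every length and, more generally, any finite collection of steps of the PDASA. It is exact in $L^2$, and exact in finite dimensions once indices may be duplicated. In spirit, the result resembles the theorem that GMRES admits every nonincreasing convergence curve [10].

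We recall the method in Section 2 and introduce the condition in Section 3. Section 4 contains the main result, Theorem 4.1, followed by its nonsymmetric and infinite-dimensional versions and some applications. There we also show that no efficiently checkable condition is exact in every prescribed dimension, unless $\mathrm P=\exists\mathbb R$.

## 2 Semismooth Newton Method

Suppose that $A$ is a P-matrix. For an active set $\mathscr A\subseteq\{1,\dots,n\}$ with complement $\mathscr I$, the system

$$Ax+\mu=b,\qquad x=u\ \text{ on }\mathscr A,\qquad \mu=0\ \text{ on }\mathscr I\tag{2.1}$$

has a unique solution. With this solution we define

$$z(\mathscr A)=\mu+x-u,\qquad T(\mathscr A)=\{i\mid z_i(\mathscr A)>0\}.$$

In each component, $\mu_i$ or $x_i-u_i$ vanishes, so that the parameter $c$ does not affect the signs. The method can therefore be written as follows.

**Algorithm 1** PDASA

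**Input:** $\mathscr A^{(0)}$

1. Solve (2.1) with $\mathscr A=\mathscr A^{(k)}$, starting with $k=0$.
2. Set $\mathscr A^{(k+1)}=T(\mathscr A^{(k)})$.
3. Stop if $\mathscr A^{(k+1)}=\mathscr A^{(k)}$. Otherwise increase $k$ and repeat.

If $T(\mathscr A)=\mathscr A$, then (2.1) yields the solution of (1.1). If $T(\mathscr A)\ne\mathscr A$ and $z(\mathscr A)$ has no zero component, it does not. The following is known about cycles.

**Theorem 2.1** ([15, Theorem 4.6]). *Suppose that $A$ is SPD and that the PDASA cycles through $m\ge2$ distinct points. Then, with superscripts taken modulo $m$, the set*

$$\big(\mathscr A^{(k-1)}\cap\mathscr I^{(k)}\cap\mathscr I^{(k+1)}\big)\cup\big(\mathscr I^{(k-1)}\cap\mathscr A^{(k)}\cap\mathscr A^{(k+1)}\big)$$

*is nonempty for every $k$.*

## 3 Realizability Concepts

We now prescribe the steps of the algorithm and regard the problem data as unknown.

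**Definition 3.1.** *A* pattern *in dimension $n$ is a list of $m\ge2$ transitions $\mathscr A_k\to\mathscr B_k$ between subsets of $\{1,\dots,n\}$, with pairwise distinct $\mathscr A_1,\dots,\mathscr A_m$. It is* cyclic *if $\mathscr B_k=\mathscr A_{k+1}$ for all $k$ modulo $m$.*

*The data $(A,b,u)$* realize *the pattern if $T(\mathscr A_k)=\mathscr B_k$ for all $k$. They realize it* strictly *if, in addition, no $z(\mathscr A_k)$ has a zero component.*

*A* refinement *replaces every index by one or more copies, which belong to the same sets as the original. In the $m$-fold refinement, every index has $m$ copies.*

We write $\mathscr I_k$ for the complement of $\mathscr A_k$. Strict realization persists under small perturbations of the data. Refinement corresponds to representing the same regions on a finer mesh.

**Definition 3.2.** *The* witnesses *of an ordered pair $(k,l)$, $k\neq l$, are the elements of*

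$$W_{kl}=(\mathscr A_l\setminus\mathscr A_k)\setminus(\mathscr B_k\triangle\mathscr B_l),$$

*where $\triangle$ is the symmetric difference. A pattern is* $r$-orderable *if there is a linear order $\prec$ on $\{1,\dots,m\}$ such that $|W_{kl}|\ge r$ whenever $k\prec l$. For $r=1$, we call it* orderable.

The order $\prec$ need not be the order in which the algorithm visits the sets. Draw an arc from $l$ to $k$ whenever $|W_{kl}|<r$. The pattern is $r$-orderable exactly if this directed graph is acyclic, which can be tested in $O(nm^2)$ operations. A pattern is orderable if and only if its refinements are.

The concept contains several earlier conditions.

(*i*) For a cyclic pattern,

$$W_{k-1,k}=\mathscr I_{k-1}\cap\mathscr A_k\cap\mathscr A_{k+1},\qquad W_{k,k-1}=\mathscr A_{k-1}\cap\mathscr I_k\cap\mathscr I_{k+1}.\tag{3.1}$$

Thus Theorem 2.1 says that any two *consecutive* transitions are orderable.

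(*ii*) Requiring that *any* two transitions be orderable gives

$$\mathscr A_k\triangle\mathscr A_l\not\subseteq\mathscr B_k\triangle\mathscr B_l\qquad\text{for all }k\ne l.\tag{3.2}$$

For $m=2^n$, this is the characterization of unique sink orientations by Szabó, Welzl [19], applied to the outmap $\mathscr A_k\mapsto\mathscr A_k\triangle\mathscr B_k$.

(*iii*) For such an orientation, property L [8] says that, for each set $\mathscr A$, the transitions out of the sets $\mathscr A\setminus\{i\}$, $i\in\mathscr A$, are orderable.

**Example 3.3.** *The cyclic pattern $\{1\}\to\{2\}\to\{3\}\to\{1\}$ is the type left open in [15]. It satisfies (3.2). However, $W_{12}=W_{23}=W_{31}=\emptyset$, so it is not orderable.*

## 4 Cycle Analysis

### 4.1 Symmetric Case

Our main result states that orderability is the only obstruction, up to refinement. We write $\operatorname{cond}(A)$ for the ratio of the largest to the smallest eigenvalue.

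**Theorem 4.1** (Ordering criterion). *Consider a pattern with $m$ transitions.*

(*i*) *If it is realized with an SPD matrix, then it is orderable.*

(*ii*) *Suppose that it is $(2m\ln m)$-orderable, or that it is orderable and $m\le3$. Then it is strictly realized, in its own dimension, with an SPD matrix satisfying $\operatorname{cond}(A)\le16m^4$.*

(*iii*) *If it is orderable, then the conclusion of (ii) holds for its $m$-fold refinement. It also holds for a refinement with at most $m(m-1)/2$ additional indices.*

*In particular, a pattern is orderable if and only if one of its refinements is realized with an SPD matrix.*

For the sufficiency we construct the iterates first and the matrix afterwards, as is done in performance estimation [20]. We take $u=0$. Given vectors $z^1,\dots,z^m\in\mathbb R^n$, split $z^k=x^k+\mu^k$ with $x^k$ supported on $\mathscr I_k$ and $\mu^k$ supported on $\mathscr A_k$. Let

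$$g_{kl}=(x^k,\mu^l),\qquad Z=\Big\{\lambda\in\mathbb R^m\ \Big|\ \sum_k\lambda_k=0\Big\}.$$

Note that $g_{kk}=0$. Define linear maps $X,V\colon Z\to\mathbb R^n$ and a quadratic form $q$ on $Z$ by

$$X\lambda=\sum_k\lambda_kx^k,\qquad V\lambda=-\sum_k\lambda_k\mu^k,\qquad q(\lambda)=(X\lambda,V\lambda)=-\sum_{k<l}(g_{kl}+g_{lk})\lambda_k\lambda_l.$$

The first lemma uses the multiple secant update of Schnabel [17].

**Lemma 4.2.** *Suppose that $q$ is positive definite on $Z$. Then there are $b$ and a positive definite, possibly nonsymmetric, matrix $A$ with $Ax^k+\mu^k=b$ for all $k$. If there are numbers $\varphi_k$ with*

$$g_{kl}-g_{lk}=2(\varphi_l-\varphi_k)\qquad\text{for all }k,l,\tag{4.1}$$

*then $A$ can be chosen SPD. If, moreover, $\|X\lambda\|^2\le\rho\,q(\lambda)$ and $\|V\lambda\|^2\le\rho\,q(\lambda)$ on $Z$, then we can achieve $\operatorname{cond}(A)\le4\rho^2+2$.*

*Proof.* The operator $H=V^*X$ on $Z$ satisfies $(\lambda,H\lambda)=q(\lambda)$, so $H$ and $H^{-1}$ are positive definite. Let $\Pi$ be the orthogonal projection onto the range of $X$. For $\rho>0$, set

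$$A=VH^{-1}V^*+\rho\,(\mathrm{id}-\Pi).$$

Then $AX=V$, which means that $b:=Ax^k+\mu^k$ does not depend on $k$. Write $v\in\mathbb R^n$ as $v=X\lambda+w$ with $\Pi w=0$. We have

$$(v,Av)=(V^*v,H^{-1}V^*v)+\rho\|w\|^2\ge0.$$

Equality forces $w=0$ and $H\lambda=V^*v=0$, hence $v=0$.

Under (4.1), all $\lambda,\lambda'\in Z$ satisfy

$$(X\lambda,V\lambda')-(X\lambda',V\lambda)=-2\sum_{k,l}(\varphi_l-\varphi_k)\lambda_k\lambda'_l=0.$$

Thus $H$ and $A$ are symmetric.

The last hypothesis says that $XH^{-1/2}$ and $VH^{-1/2}$ have norm at most $\sqrt\rho$. This gives $\|A\|\le2\rho$. From $H^{1/2}\lambda=H^{-1/2}V^*v-H^{-1/2}V^*w$ we also obtain

$$\|X\lambda\|^2\le\rho\,\big(\|H^{-1/2}V^*v\|+\sqrt\rho\,\|w\|\big)^2\le2\rho\,(v,Av).$$

Since $\|w\|^2\le(v,Av)/\rho$, it follows that $\|v\|^2\le(2\rho+1/\rho)(v,Av)$. The two bounds prove the claim. □

Next we use witnesses to control the numbers $g_{kl}$ individually. Let $E$ contain exactly one of the pairs $(k,l)$ and $(l,k)$ for all $k\ne l$. A *star selection* for $E$ assigns to each $(k,l)\in E$ an index in $W_{kl}$, subject to one restriction: for every index $i$, the pairs assigned to $i$ all have the same first entry or all have the same second entry. We denote the set of these pairs by $E_i$.

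**Lemma 4.3.** *If $E$ has a star selection, then the pattern is strictly realized with a positive definite matrix. If, in addition, $E=\{(k,l)\mid k\prec l\}$ for a linear order $\prec$, then the matrix can be chosen SPD with $\operatorname{cond}(A)\le16m^4$.*

*Proof.* We introduce parameters $t_{kl}>0$ for $(k,l)\in E$ and a parameter $\varepsilon$. Set $z_i^k=\omega_i^k$ if $i\in\mathscr B_k$ and $z_i^k=-\omega_i^k$ otherwise. With $\tau_i=\sum_{(k,l)\in E_i}t_{kl}$, the weights are chosen as follows.

- If $E_i\neq\emptyset$ and its pairs share the first entry $k$, let $\omega_i^k=\sqrt{\tau_i}$ and $\omega_i^l=t_{kl}/\sqrt{\tau_i}$ for $(k,l)\in E_i$.
- Otherwise, if $E_i\ne\emptyset$, its pairs share the second entry $l$. Let $\omega_i^l=\sqrt{\tau_i}$ and $\omega_i^k=t_{kl}/\sqrt{\tau_i}$ for $(k,l)\in E_i$.
- All remaining weights equal $\varepsilon$.

For $\varepsilon>0$, the vector $z^k$ is positive on $\mathscr B_k$ and negative elsewhere. Any data provided by Lemma 4.2 therefore realize the pattern strictly.

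A witness of $(k,l)$ lies in $\mathscr I_k\cap\mathscr A_l$ and has the same sign in $z^k$ and $z^l$. At $\varepsilon=0$, the product $x_i^k\mu_i^l$ thus equals $t_{kl}$ if $(k,l)\in E_i$. By the restriction on $E_i$, it vanishes for all other ordered pairs. Consequently,

$$g_{kl}=t_{kl},\qquad g_{lk}=0\qquad\text{for }(k,l)\in E\text{ and }\varepsilon=0.\tag{4.2}$$

For the first claim take all $t_{kl}=1$. At $\varepsilon=0$, we get $q(\lambda)=-\sum_{k<l}\lambda_k\lambda_l=\frac12\|\lambda\|^2$ on $Z$. Hence $q$ is positive definite for small $\varepsilon>0$, and Lemma 4.2 applies.

For the second claim, renumber the transitions so that $\prec$ is the natural order. The map $(t,\varepsilon)\mapsto(g_{kl}-g_{lk})_{k<l}$ is smooth, and by (4.2) it equals $t$ at $\varepsilon=0$. By the implicit function theorem, there are parameters $t(\varepsilon)$, continuous near $\varepsilon=0$, with $t_{kl}(0)=l-k$ and

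$$g_{kl}-g_{lk}=l-k\qquad\text{for all }k<l.$$

Thus (4.1) holds with $\varphi_k=k/2$.

It remains to estimate $q$. Let $\varepsilon=0$ and $\Lambda_j=\lambda_1+\dots+\lambda_j$. For $\lambda\in Z$,

$$q(\lambda)=-\sum_{k<l}(l-k)\lambda_k\lambda_l=-\sum_{j=1}^{m-1}\ \sum_{k\le j<l}\lambda_k\lambda_l=\sum_{j=1}^{m-1}\Lambda_j^2\ge\tfrac14\|\lambda\|^2,\tag{4.3}$$

where the inequality follows from $\lambda_j=\Lambda_j-\Lambda_{j-1}$ and $\Lambda_0=\Lambda_m=0$. The choice of the weights and the Cauchy–Schwarz inequality give

$$(X\lambda)_i^2\le\sum_{(k,l)\in E_i}t_{kl}\lambda_k^2,\qquad (V\lambda)_i^2\le\sum_{(k,l)\in E_i}t_{kl}\lambda_l^2.$$

Summing over $i$, both $\|X\lambda\|^2$ and $\|V\lambda\|^2$ are at most $\frac12m(m-1)\|\lambda\|^2\le2m(m-1)\,q(\lambda)$. By continuity, all hypotheses of Lemma 4.2 hold for small $\varepsilon>0$ with $\rho=2m^2-1$. Finally, $4\rho^2+2\le16m^4$. □

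*Proof of Theorem 4.1.* (*i*) Let $(x^k,\mu^k)$ solve (2.1) for $\mathscr A_k$, now with general $u$. Since $\nabla f(x^l)=-\mu^l$ and $(x^l-u,\mu^l)=0$, Taylor expansion gives

$$(x^k-u,\mu^l)=f(x^l)-f(x^k)+\tfrac12\big(x^k-x^l,A(x^k-x^l)\big).\tag{4.4}$$

Order the transitions by increasing $f(x^k)$, break ties by increasing $|\mathscr A_k|$, and break remaining ties arbitrarily.

Suppose that $k\prec l$ and $W_{kl}=\emptyset$. Only indices in $\mathscr A_l\setminus\mathscr A_k$ contribute to the left side of (4.4). Each of them lies in exactly one of $\mathscr B_k$ and $\mathscr B_l$, so one factor is positive and the other is nonpositive. The left side is thus nonpositive, and $f(x^k)\le f(x^l)$ forces $x^k=x^l$. Then $\mu^k=\mu^l$ and $\mathscr B_k=\mathscr B_l$, so that $\mathscr A_l\setminus\mathscr A_k=W_{kl}=\emptyset$. Hence $\mathscr A_l$ is a proper subset of $\mathscr A_k$, contrary to the tie-breaking rule.

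(*ii*) By Lemma 4.3, it suffices to find a star selection. Give each index an independent, uniformly distributed color in $\{1,\dots,m\}$. For $k\prec l$, the probability that $W_{kl}$ contains no index of color $k$ is at most $(1-1/m)^{2m\ln m}\le m^{-2}$. There are fewer than $m^2$ pairs, so for some coloring every pair $k\prec l$ has a witness of color $k$. These witnesses form a star selection.

For $m\le3$, every choice of witnesses is a star selection. Indeed, if $1\prec2\prec3$, a violation would assign the same index to $(1,2)$ and $(2,3)$. But $W_{12}\subseteq\mathscr A_2$ and $W_{23}\subseteq\mathscr I_2$.

(*iii*) In the $m$-fold refinement, assign to $(k,l)$ the $k$-th copy of one of its witnesses. Alternatively, add one new copy of a witness for each pair $k\prec l$ and assign it to that pair only. □

**Remark 4.4.** The proof of (*i*) extends to any differentiable, strictly convex objective that attains its minimum on the subspaces $\{x=u\text{ on }\mathscr A_k\}$, with $\mu=-\nabla f(x)$. Up to refinement, quadratic objectives therefore produce every pattern that these objectives produce under exact minimization of the subproblems.

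### 4.2 Nonsymmetric Case

Without symmetry there is no objective function, and only the pairwise condition survives. Part (*i*) of the next theorem is known in the nondegenerate case [18, 19].

**Theorem 4.5.** *Consider a pattern with $m$ transitions.*

(*i*) *If it is realized with a P-matrix, then (3.2) holds.*

(*ii*) *If (3.2) holds, then its $m$-fold refinement is strictly realized with a positive definite matrix, and hence with a P-matrix.*

*Proof.* Condition (3.2) says that $W_{kl}\cup W_{lk}\ne\emptyset$. If both sets are empty, the sign argument above gives, for all $i$,

$$(x^k-x^l)_i\,\big(A(x^k-x^l)\big)_i=(x_i^k-u_i)\mu_i^l+(x_i^l-u_i)\mu_i^k\le0.$$

For a P-matrix, $v_i(Av)_i\le0$ for all $i$ implies $v=0$ [5, Theorem 3.3.4]. Thus $x^k=x^l$ and $\mathscr B_k=\mathscr B_l$. Then $\mathscr A_k\triangle\mathscr A_l=W_{kl}\cup W_{lk}=\emptyset$, a contradiction.

For (*ii*), choose $E$ so that each of its pairs has a witness. Assign to $(k,l)\in E$ the $k$-th copy of a witness, and apply Lemma 4.3. □

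In particular, every unique sink orientation describes the transitions of a positive definite complementarity problem on those active sets that are unions of suitable blocks of indices.

### 4.3 Infinite-Dimensional Case

Let $\Omega\subseteq\mathbb R^d$ be bounded and open, let $b,u\in L^2(\Omega)$, and let $A$ be bounded, self-adjoint and coercive on $L^2(\Omega)$. Then (2.1) is uniquely solvable for every measurable $\mathscr A$. We define $T$ and patterns as before, identifying sets that differ by a null set. Here the criterion is exact without any modification of the pattern.

**Theorem 4.6.** *A pattern of $m$ transitions between measurable subsets of $\Omega$ is realized by such data if and only if there is a linear order such that $W_{kl}$ has positive measure whenever $k\prec l$. In this case we can take $A=\nu\,\mathrm{id}+K$ with $\operatorname{cond}(A)\le16m^4$, where $\nu>0$ and $K$ is a positive semidefinite integral operator of finite rank with bounded kernel.*

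*Proof.* Necessity follows as in Theorem 4.1 (*i*), with measure in place of cardinality.

Conversely, the sets $\mathscr A_k$ and $\mathscr B_k$ partition $\Omega$, up to a null set, into finitely many cells of positive measure. With the cells as indices, we obtain an orderable pattern. Splitting each cell into $m$ parts of positive measure gives its $m$-fold refinement, which is realized by data $(A_0,b,0)$ as in Theorem 4.1 (*iii*).

Identify the coordinate vectors with the normalized indicator functions of the parts. Let $\nu$ be the smallest eigenvalue of $A_0$. Define $A$ as $A_0$ on the span of these functions and as $\nu\,\mathrm{id}$ on its orthogonal complement. Then $A$ has the stated form, and the finite-dimensional solutions of (2.1) solve (2.1) in $L^2(\Omega)$. □

These operators have the smoothing structure under which local superlinear convergence is proved in [11]. That structure thus excludes no cycle that is possible for a general self-adjoint coercive operator.

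### 4.4 Applications

We first classify the cycles of length three in every dimension.

**Corollary 4.7.** *A cyclic pattern of length three is realized, in its own dimension, with an SPD matrix if and only if both of the following hold.*

(*i*) *For each $k$, some index lies only in $\mathscr A_k$, or lies in both other sets but not in $\mathscr A_k$.*

(*ii*) *Some index lies in exactly one of the three sets, and some index lies in exactly two.*

*Proof.* By (3.1), the two conditions exclude the directed cycles of length two and three, respectively, in the graph from Section 3. Apply Theorem 4.1. □

For $n=3$, this excludes the third and the fourth type of [15]. The two types observed there are the only cycles of length three.

**Example 4.8** (Cycles longer than the dimension). *For $n=m\ge3$, consider the cyclic pattern with inactive sets*

$$\mathscr I_1=\{1,m\},\qquad\mathscr I_2=\{2,m\},\qquad\mathscr I_k=\{k\}\quad(3\le k<m),\qquad\mathscr I_m=\emptyset.$$

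*The index $m$ is a witness of $(1,m)$, and the index $k$ is a witness of every other pair $(k,l)$ with $k<l$. This is a star selection, so Lemma 4.3 realizes the cycle with an SPD matrix. The direct sum of the problems for $m=3$ and $m=4$ has a cycle of length $12$ in dimension $7$. Thus the bound $m\le n$ fails in general.*

When the dimension is large compared with the length, it is exceptional for a sequence *not* to be a cycle.

**Corollary 4.9.** *Let $m\ge3$ and $n\ge32m\ln m$. Choose $\mathscr A_1,\dots,\mathscr A_m\subseteq\{1,\dots,n\}$ independently and uniformly. With probability at least $1-m^2e^{-n/64}$, they form a cycle of the PDASA for some problem (QP) in dimension $n$ with $\operatorname{cond}(A)\le16m^4$.*

*Proof.* Each index is a witness of a given pair with probability $1/8$, independently of the other indices. For consecutive transitions this follows from (3.1), and otherwise the four sets involved are independent. The Chernoff bound and a union bound give, for every $n$,

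$$\mathbb P\big(|W_{kl}|\ge n/16\text{ for all }k\ne l\big)\ge1-m^2e^{-n/64}.\tag{4.5}$$

On this event the sets are distinct, and Theorem 4.1 (*ii*) applies. □

One may try to prevent cycles by treating oscillating indices more cautiously, for instance by freezing an index for a fixed number of steps after it has switched. We show that no safeguard of this kind can succeed.

An *index-wise rule* consists of a finite set $S$ of states, each labeled active or inactive, and a map $\delta\colon S\times\{+,-\}\to S$, both independent of the problem. Every index holds a state, and the labels determine $\mathscr A$. After (2.1) has been solved, index $i$ updates its state by $\delta$, using the sign $+$ if $i\in T(\mathscr A)$ and $-$ otherwise. The PDASA is such a rule with two states.

We call an inactive state $s_0$ *neutral* if $\delta(s_0,-)=s_0$ and every nonempty run of signs $+$ leads from $s_0$ to an active state. This describes a safeguard that intervenes only after an index has switched for the first time.

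**Corollary 4.10.** *For every index-wise rule, there are a problem (QP) and initial states such that no iterate is the solution. If the rule has a neutral state, all indices can be started in that state.*

*Proof.* We construct initial states and an orderable pattern with $\mathscr A_k\ne\mathscr B_k$ for all $k$, such that the rule visits only the sets $\mathscr A_k$ when it receives the prescribed signs. Theorem 4.1 (*iii*) then proves the claim, because copies of an index behave identically.

Let $C\subseteq S$ be strongly connected and closed under $\delta$. If a neutral state $s_0$ is given, choose $C$ reachable from it. Let $p$ be the period of $C$. Then $C$ splits into $p$ cyclic classes, and there is $L\ge1$ such that any two states of $C$ are joined by walks of every length at least $L$ that is compatible with their classes.

If the label is constant on each class, two indices started in the same state of $C$ always have equal labels. We can then use the pattern $\emptyset\to\{1\}$, $\{1,2\}\to\{1\}$.

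Otherwise, let $m\ge2L+2$ be a multiple of $p$. Every walk in $C$ of length at most $m/2+1$ extends to a closed walk of length $m$. Take as indices all closed walks of length $m$ in $C$, including their signs, and start each index in the first state of its walk. Let $\mathscr A_k$ contain the walks with an active state at time $k$, and let $\mathscr B_k$ contain those with sign $+$ at time $k$. Since either sign is possible in every state, $\mathscr A_k\ne\mathscr B_k$.

Let $k\ne l$ have cyclic distance $d\le m/2$. If $\mathscr A_k=\mathscr A_l$, all walks of length $d$ in $C$ would preserve the label. So would those of length $dpL$, which join any two states of a class. Hence $\mathscr A_k\ne\mathscr A_l$. By shift symmetry these sets have equal size, so there is a walk in $\mathscr A_l\setminus\mathscr A_k$. Keep its segment of length $d$ between the two times, append a step with the same sign as the first step of the segment, and close the walk. The result lies in $W_{kl}$. Thus the pattern is orderable.

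Finally, suppose that $s_0$ is neutral. By padding with initial signs $-$, all states of $C$ can be reached from $s_0$ in the same number $D$ of steps. Prepend $D$ transitions that lead the existing indices from $s_0$ to their required states. For $j=1,\dots,D$, add an index that receives $-$ before the $j$-th new transition and $+$ from then on. It is a witness for the pair formed by that transition and any later one, and it lies in $\mathscr B_j\setminus\mathscr A_j$. The enlarged pattern has all the required properties, with the new transitions placed first in the order. □

### 4.5 Case of Prescribed Dimension

We now show that the margin in Theorem 4.1 (*ii*) cannot be reduced by more than a logarithmic factor.

**Proposition 4.11.** *For every sufficiently large even $m$, there is an $(m/33)$-orderable cyclic pattern of length $m$ that is not realized with any P-matrix.*

*Proof.* By (4.5), there is a cyclic pattern on $n_0=m/2-2$ indices in which every pair has at least $n_0/16\ge m/33$ witnesses. For each set $P$ of even times, add an index $i_P$. It is active at all even times, and it is active at time $k+1$, for even $k$, exactly if $k\in P$. Adding indices removes no witnesses.

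In a realization, the $n_0+2$ points $x^k-u$ with even $k$ lie in a space of dimension $n_0$. By Radon's theorem, the even times split into a set $P$ and its complement such that the convex hulls of the corresponding points meet. However, the affine function $x\mapsto(b-Ax)_{i_P}$ is positive on the first hull and nonpositive on the second. □

Without a margin, the classification becomes computationally hard. Recall that $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the solvability of systems of polynomial equations and inequalities over $\mathbb R$ with integer coefficients. It contains NP [16].

**Theorem 4.12.** *It is $\exists\mathbb R$-complete to decide whether an explicitly listed cyclic pattern is realized, in its own dimension, with an SPD matrix.*

A matrix $\sigma\in\{\pm1\}^{R\times C}$ has *sign rank at most three* if there are $\eta_i,\xi_j\in\mathbb R^3$ with $\sigma_{ij}(\eta_i,\xi_j)>0$ for all $i\in R$ and $j\in C$. Deciding this property is $\exists\mathbb R$-complete, as a consequence of Mnëv's theorem [13]; see [1, 4, 16]. After changing the signs of columns, we may assume that one row of $\sigma$ is positive.

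We first encode $\sigma$ in a pattern, and then close the pattern to a cycle. Take the disjoint union $N=R\sqcup C\sqcup\{d_1,d_2\}$ as index set. For each $j\in C$, prescribe the two transitions

$$\begin{aligned}N\setminus\{j\}&\to N\setminus\{i\in R\mid\sigma_{ij}=+1\},\\ N\setminus\{j,d_1,d_2\}&\to N\setminus\{i\in R\mid\sigma_{ij}=-1\}.\end{aligned}\tag{4.6}$$

We call a realization *exposed* if it is strict, $A$ is SPD, $u=0$, and each point $x^k$ is strictly separated from the others by a hyperplane.

**Lemma 4.13.** *Denote the transitions (4.6) by $\mathscr A_k\to\mathscr B_k$.*

(*i*) *If a problem with index set $N\sqcup J$ satisfies $T(\mathscr A_k\cup J)\cap N=\mathscr B_k$ for all $k$, then $\sigma$ has sign rank at most three.*

(*ii*) *If $\sigma$ has sign rank at most three, then (4.6) has an exposed realization.*

*Proof.* (*i*) After a translation, $u=0$. Let $(x,\mu)$ and $(x',\mu')$ belong to the two transitions of $j$. The index $j$ is inactive and becomes active in both, so $\theta_j=x'_j/x_j$ is well defined and positive. For $i\in R$, the entry $a_{ij}$ cancels in

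$$\mu'_i-\theta_j\mu_i=(\eta_i,\xi_j),\qquad\eta_i=(b_i,-a_{id_1},-a_{id_2}),\quad\xi_j=(1-\theta_j,x'_{d_1},x'_{d_2}).\tag{4.7}$$

If $\sigma_{ij}=+1$, then $\mu'_i>0\ge\mu_i$. Otherwise $\mu_i>0\ge\mu'_i$. In both cases $\sigma_{ij}(\eta_i,\xi_j)>0$.

(*ii*) On $C\cup\{d_1,d_2\}$, let all entries of $b$ equal one. Let $A$ be the identity there, except for the entries $(a_{jd_1},a_{jd_2})=v_j\in\mathbb R^2$ and their transposes. For small $v_j$ this block is SPD, and the components of $z(\mathscr A_k)$ in this block are close to one. The points $x^k$ are close to distinct vertices of the unit cube, so each can be strictly separated from the others.

The vector $\xi_j$ in (4.7) is a smooth function $\xi(v_j)$, with

$$\xi(s,t)=(s+t,\,1-s,\,1-t)+O(s^2+t^2).$$

The vectors $(0,1,1)$, $(1,-1,0)$, $(1,0,-1)$ are linearly independent. By the inverse function theorem, every vector near $(0,1,1)$ is a positive multiple of $\xi(v)$ for some small $v$.

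Now take vectors $\eta_i,\xi_j$ that represent $\sigma$. Since one row of $\sigma$ is positive, positive scaling puts all $\xi_j$ into an affine plane that misses the origin. An invertible linear map then moves them as close to $(0,1,1)$ as we wish, and we apply its inverse transpose to the $\eta_i$. Thus we may assume that $\xi_j=\xi(v_j)$ with small $v_j$.

For $i\in R$, define $b_i,a_{id_1},a_{id_2}$ from $\eta_i$ as in (4.7). Choose $a_{ij}$ so that

$$\mu_i=b_i-a_{ij}=-(\eta_i,\xi_j)/(2\theta_j).$$

Then $\mu'_i=(\eta_i,\xi_j)/2$, and both signs are as prescribed. Complete $A$ symmetrically, with a large multiple of the identity as its $R\times R$ block. This makes $A$ positive definite. It does not affect the computation above, because all $x^k$ vanish on $R$. □

Next, let $\mathscr A_k\to\mathscr B_k$, $k=1,\dots,m$, be any pattern on $N$. Add a set $J$ of $3m$ new indices $\alpha_k,\beta_k,\gamma_k$, and consider the cyclic pattern

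$$\cdots\to\mathscr A_k\cup J\to\mathscr B_k\cup(J\setminus\{\alpha_k,\beta_k\})\to\mathscr B_k\cup(J\setminus\{\beta_k,\gamma_k\})\to\mathscr A_{k+1}\cup J\to\cdots\tag{4.8}$$

of $3m$ distinct sets. We denote the first three displayed positions by $k$, $k'$ and $k''$. Position $k$ is called *old*, and the other two are called *new*.

**Lemma 4.14.** *If the original pattern has an exposed realization, then (4.8) is realized with an SPD matrix.*

*Proof.* Let $(A,b,0)$ be the exposed realization. Choose affine functions $h_k$ with $h_k(x^k)<0$ and $h_k(x^l)>0$ for $l\ne k$. Let $M$ be a large parameter. Define the levels

$$\ell(k)=0,\qquad\ell(k'')=2k-1,\qquad\ell(k')=2k.$$

Set $\varphi_v=f(x^v)=-\frac12(b,x^v)$ for old positions $v$, and $\varphi_v=-M\ell(v)$ for new ones.

We construct vectors $z^v=x^v+\mu^v$ on $N\sqcup J$ for Lemma 4.2. On $J$, the pattern requires negative components exactly at $\alpha_k,\beta_k$ in position $k$ and at $\beta_k,\gamma_k$ in position $k'$. Each new position $w$ has its own index $o(w)$ that is inactive only there, namely $o(k')=\alpha_k$ and $o(k'')=\gamma_k$.

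In old positions we keep the given components on $N$. All other components are $\pm1$, with the required sign, apart from the following three families.

1. For old $v$, set $\mu^v_{\beta_k}=M^2h_k(x^v)$.
2. Set $x^{k''}_{\beta_k}=M^{-2}$.
3. For $\ell(w)>\ell(v)$, determine $\mu^v_{o(w)}$ from $g_{wv}-g_{vw}=2(\varphi_v-\varphi_w)$.

The unknown $\mu^v_{o(w)}$ enters only $g_{wv}$, with coefficient $x^w_{o(w)}=1$. The equations in the third family are therefore decoupled and uniquely solvable. Between old positions the numbers $g_{vw}$ are unchanged, so (4.4) applies to them. Thus (4.1) holds for all pairs.

We check the signs as $M\to\infty$. The first two families have the required signs. For $\ell(w)>\ell(v)$, we have $g_{vw}=O(1)$, and hence

$$\mu^v_{o(w)}=2M(\ell(w)-\ell(v))+O(1)+\begin{cases}M^2h_k(x^v)&\text{if }w=k'\text{ and }v\text{ is old},\\0&\text{otherwise.}\end{cases}$$

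For large $M$, these numbers are positive except for $\mu^k_{\alpha_k}$, as required. The component $\mu^{k'}_{\gamma_k}=-1$ does not belong to this family, since $\ell(k')>\ell(k'')$.

Select old positions whose points form an affine basis of the affine hull of all old points. Consider the form $q$ for these positions together with all new ones. We have $g_{vw}+g_{wv}=2M|\ell(v)-\ell(w)|+O(1)$. The calculation in (4.3) gives

$$q(\lambda)=2M\sum_{j=1}^{2m}\Big(\sum_{\ell(v)\ge j}\lambda_v\Big)^2+q_M(\lambda),$$

where the coefficients of $q_M$ are bounded in $M$. The first term vanishes exactly when $\lambda$ is supported on old positions. On that subspace, $q_M(\lambda)=(X\lambda,AX\lambda)$ is positive definite and independent of $M$. Taking a Schur complement shows that $q$ is positive definite for large $M$.

Lemma 4.2 now yields an SPD matrix $\widetilde A$ and a vector $\widetilde b$ with $\widetilde Ax^v+\mu^v=\widetilde b$ at the selected and the new positions. Across the old positions, $\mu^v$ is an affine function of $x^v$. This is clear on $N$ and for the first family, and it follows for the third family because $\varphi_v$ is linear in $x^v$. The equation therefore extends to all old positions. □

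*Proof of Theorem 4.12.* The cyclic pattern (4.8) for the transitions (4.6) can be computed in polynomial time. By Lemmas 4.13 and 4.14, it is realized with an SPD matrix if and only if $\sigma$ has sign rank at most three. This proves hardness.

For membership, write $A=LL^{\mathrm T}$ with $L$ triangular and with positive diagonal. The equations (2.1) and the prescribed signs form a polynomial system of polynomial size in $L,b,u,x^k,\mu^k$. □

## 5 Conclusion

This paper characterizes the finite patterns of the PDASA for strictly convex quadratic problems with upper bounds, exactly in $L^2$ and up to duplication of indices in finite dimensions. The signs computed by the algorithm force certain comparisons between objective values. Whenever these comparisons are consistent, the pattern occurs, with a condition number that is polynomial in its length. In a prescribed dimension, the same holds with a margin of $2m\ln m$ witnesses, whereas the unrestricted problem is $\exists\mathbb R$-complete.

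Several questions remain open. There is a logarithmic gap between Theorem 4.1 (*ii*) and Proposition 4.11. Our constructions choose the matrix freely, so they do not determine the cycles of a given operator. Finally, bilateral bounds couple the magnitudes of the components, and Lemma 4.3 does not carry over to them directly.
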